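# Higher-Order Total Variation Classes on Grids under General Noise: Exact Minimax Rates and Resistant Trend Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, graph and Kronecker trend filtering are known to be minimax optimal, up to log factors, over their total variation (TV) classes on 2d grids. We find the minimax risk over both classes up to constants, for a general noise law. The result holds for every order $k$ and dimension $d$ with $2(k+1)>d$. It covers every unimodal density with finite Fisher information that either is centered with finite variance, or is symmetric with a finite moment of some positive order. The risk is the Gaussian rate plus an explicit term, the cost of confusing spikes in the signal with outliers in the noise. A three-step version of trend filtering attains it without knowing the density. On 2d grids, the original estimators of order $k\ge1$ keep the Gaussian rate, with no log factor, given only $2+2/k$ moments, and this threshold is sharp.

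## 1 Introduction

Let $G$ be the grid graph on $[N]^d=\{1,\dots,N\}^d$, with $n=N^d$ nodes. We observe

$$y(x)=\theta_0(x)+\epsilon(x),\qquad x\in[N]^d,\tag{1}$$

with independent errors, and wish to estimate $\theta_0$. The signal lies in a higher-order TV class

$$\mathcal T(C_n)=\{\theta\in\mathbb R^n:\|\Delta\theta\|_1\le C_n\},$$

where $\Delta$ is the penalty operator of either graph trend filtering (GTF) or Kronecker trend filtering (KTF), of order $k\ge0$. Every result below holds for both operators.

For Gaussian errors, $d=2$ and $k\ge1$, Sadhanala, Wang, Sharpnack and Tibshirani [14] proved that GTF and KTF have mean squared error

$$O_{\mathbb P}\Big(\frac1n+(\log n)^{\frac1{k+2}}\Big(\frac{C_n}{n}\Big)^{\frac2{k+2}}\Big),\tag{2}$$

and that this is minimax up to the log factor. We ask what replaces (2) when the errors are not Gaussian.

**Motivation.** Over a Hölder class, an isolated extreme observation can safely be ignored. A TV class is different, because it contains spikes of height comparable to $C_n$, and an extreme observation may be signal. Least squares fits outliers, while a median smoother erases spikes. An optimal method must handle both, and its risk depends on the tails of the noise.

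**Related work.** GTF was introduced in [18] and KTF in [14]. Rates without log factors are classical for $d=1$ [10, 16], and the case $k=0$ was treated in [8, 15]. The closest later results are [13], which extends the Gaussian theory of KTF to all $k,d$, and [12], which allows sub-exponential errors. Both leave log factors when $2(k+1)>d$. Quantile trend filtering [9] needs no moments. That theory covers $d=1$ or $k=0$, and uses a loss that grows linearly in large errors, so it discounts missed spikes. Least squares with heavy-tailed errors is studied in [7], for uniformly bounded classes and random designs.

Several of our tools are borrowed. Level-dependent thresholds come from wavelet shrinkage [4, 5]. Moment conditions for thresholding appear in [1, 4], and median preprocessing in [1, 2, 6]. Adding back part of the residual is Tukey's reroughing [17]. Embedding an $\ell_1$ ball in a TV class is from [15], and the effect of polynomial tails on sparse estimation was determined in [3].

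**Summary of contributions.** Let $s=(k+1)/d$.

- For all $k,d$, we bound the risk of GTF and KTF under a polynomial tail condition. For $d=2$ and $k\ge1$, this gives (2) in expectation, without the log factor, under $2+2/k$ moments (Theorem 1). Fewer moments do not suffice (Theorem 5).
- Our main result is the minimax risk, up to constants, for $s>1/2$ and a general noise density (Theorem 4). The lower bound allows the estimator to know the density. The upper bound is attained by a new method, resistant trend filtering, which does not use it.
- For Student noise and the canonical radius $C_n=n^{1-s}$, we find the rate for all $k,d$ for which consistent estimation is possible (Corollary 1). The Gaussian rate survives for all degrees of freedom exactly when $2s\ge(1+\sqrt5)/2$.

**Notation.** Put $m=k+1$ and $V(v)=\|\Delta v\|_1$, and assume $N>m$. Our tail condition, for $p,\sigma>0$, is

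$$\mathbb P(|\epsilon(x)|>\sigma t)\le t^{-p}\quad\text{for all }t>0\text{ and all }x.\tag{3}$$

It follows from $\mathbb E|\epsilon(x)|^p\le\sigma^p$, and remains true if $p$ is decreased or $\sigma$ is increased. Throughout, we assume

$$\rho=\frac{C_n}{n\sigma}\in(0,1].$$

We write

$$\mathrm{Risk}(\hat\theta)=\sup_{\theta_0\in\mathcal T(C_n)}\frac1n\mathbb E\|\hat\theta-\theta_0\|_2^2 .$$

For i.i.d. errors with density $f$, the minimax risk $R_f$ is the infimum of this quantity over all estimators, including those that depend on $f$.

Constants $c,c_0,c_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $k,d,p$ and the parameters $\gamma,r,\kappa$ introduced below. The value of $c$ may change between uses. Finally, $\nabla_j$ is the forward difference along axis $j$, and norms of differences sum over the stencils contained in the grid.

## 2 Trend filtering methods

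**Review: graph and Kronecker trend filtering.** Both estimators solve

$$\hat\theta_\lambda=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_2^2+\lambda V(\theta).\tag{4}$$

Let $D$ be the incidence matrix of $G$, and $L=D^TD$. For GTF, $\Delta=DL^{k/2}$ when $k$ is even and $\Delta=L^{(k+1)/2}$ when $k$ is odd. For KTF, $\Delta$ stacks $\nabla_1^m,\dots,\nabla_d^m$. In both cases $\Delta$ annihilates constants, and $V(v)\le c_\Delta\|v\|_1$ for a constant $c_\Delta\ge1$.

**Resistant trend filtering.** Fix an integer $r\ge1$, and set

$$q=k+2,\qquad h_i=2rq+i\quad(1\le i\le 2r-1),\qquad H=2rq(q+1).$$

Assume $N\ge2H$. Let $e(x)$ be the first coordinate vector if $x_1\le N/2$, and its negative otherwise. Define $2r-1$ predictions at $x$ by polynomial extrapolation:

$$(P_iy)(x)=\sum_{a=1}^{q}(-1)^{a-1}\binom qa\,y\big(x+ah_ie(x)\big).$$

*Resistant trend filtering* (RTF), with tuning parameters $\lambda,\tau>0$, has three steps.

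1. **Filter.** Let $\tilde y(x)$ be the median of the predictions $(P_iy)(x)$.
2. **Smooth.** Let $\check\theta$ solve (4) with data $\tilde y-\hat\mu\mathbf 1$, for an offset $\hat\mu$ given in Theorem 2.
3. **Restore spikes.** Return $\hat\theta^{\rm RTF}=\check\theta+\Pi_\tau\,\eta(y-\check\theta)$.

Here $\Pi_\tau$ is Euclidean projection onto $\{v:\|v\|_1\le\tau\}$, and $\eta$ acts coordinatewise by

$$\eta(u)=\operatorname{sign}(u)\min\{|u|,(2\tau-|u|)_+\}.$$

The map $\eta$ discards residuals too large to be signal. The projection then soft-thresholds the rest, at a level set by the data.

**Structure of the operators and the filter.** The upper bounds treat GTF and KTF together through the next lemma. All proofs are in the supplement.

**Lemma 1.** *There are symmetric matrices $S_j$ (for $1\le2^j\le N$) and $A_j,B_j$ (for $2\le2^{j+1}\le N$), with $S_0=I$ and $S_j-S_{j+1}=A_jB_j$, such that:*

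*(a) each row of $S_j$ and $A_j$ has $\ell_1$ norm at most $c$ and $\ell_\infty$ norm at most $c2^{-jd}$;*

*(b) $\|B_jv\|_2\le\|v\|_2$ and $\|B_jv\|_1\le c2^{jm}V(v)$ for all $v$.*

*Moreover, (c) $\|\nabla_1^{m+1}v\|_1\le cV(v)$ for all $v$.*

The filter multiplies the tail exponent of the noise by $r$, and changes the signal by a vector of controlled $\ell_1$ norm.

**Lemma 2.** *Let the errors be i.i.d. and satisfy (3). Let $\tilde\epsilon$ be the result of applying step 1 to $\epsilon$. Then $\tilde y=\theta_0-g+\tilde\epsilon$, where:*

*(a) $|g|\le\bar g$ coordinatewise, for a nonrandom $\bar g$ with $\|\bar g\|_1\le c_1V(\theta_0)$;*

*(b) all $\tilde\epsilon(x)$ have the same law, which is symmetric if the error law is, and $\mathbb P(|\tilde\epsilon(x)|>c\sigma t)\le t^{-pr}$ for $t>0$;*

*(c) the variables $\tilde\epsilon(x)$ with $x_1$ in a fixed residue class modulo $2H+1$ are independent.*

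## 3 Upper bounds on estimation error

The proof of (2) bounds the maximum of order $n$ linear functions of the noise. That step costs a log factor and uses light tails. We instead threshold local averages at each scale, and bound the excess in $\ell_2$.

**Lemma 3.** *Let the errors be independent with mean zero, and satisfy (3) with $p>2$. Let $0<\gamma\le\min\{\frac2{2s+1},\frac{p-2}{p-1}\}$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le c\sigma^2(1+n\rho^\gamma)$ such that*

$$\langle\epsilon,v\rangle\le\xi\|v\|_2+c_0\sigma\rho^{\gamma-1}V(v)\quad\text{for all }v\in\mathbb R^n.\tag{5}$$

**Error bounds for GTF and KTF.** The errors need not be identically distributed here.

**Theorem 1.** *Let $k\ge0$ and $d\ge1$. Let the errors be independent with mean zero, and satisfy (3) with $p>2$. Put*

$$\gamma=\min\Big\{\frac2{2s+1},\frac{p-2}{p-1}\Big\},\qquad\lambda=c_0\sigma\rho^{\gamma-1}.$$

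*Then $\mathrm{Risk}(\hat\theta_\lambda)\lesssim\sigma^2(1/n+\rho^\gamma)$.*

**Remark 1.** For $s>1/2$, the Gaussian exponent $2/(2s+1)$ is obtained as soon as

$$p\ge p^*:=\frac{4s}{2s-1}.$$

When $d=2$, this exponent is $2/(k+2)$ and $p^*=2+2/k$. So four moments suffice for every $k\ge1$.

**Error bounds for RTF.** For i.i.d. errors, let $\epsilon_1$ denote one of them, and define

$$\Psi_n(C)=C^2\,\mathbb P(|\epsilon_1|>C)+\inf_{t\ge0}\Big\{tC+n\,\mathbb E\big[\epsilon_1^2\,1\{t<|\epsilon_1|\le C\}\big]\Big\}.\tag{6}$$

The first term is the cost of a spike hidden by a larger error at the same node. The infimum balances missed spikes of height below $t$ against retained errors of size above $t$. Taking $t=C$ shows that $\Psi_n(C)\le2C^2$.

**Theorem 2.** *Let the errors be i.i.d., and assume one of the following.*

*(S) They are symmetric and satisfy (3) for some $p>0$. In this case set $\hat\mu=0$.*

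*(V) They have mean zero and variance at most $\sigma^2$. In this case set $p=2$ and $\hat\mu=n^{-1}\sum_x(\tilde y(x)-y(x))$.*

*Let $\gamma=2/(2s+1)$ if $s>1/2$. If $s\le1/2$, let $\gamma$ be any fixed number in $(0,1)$. Run RTF with*

$$r=\Big\lceil\frac{2-\gamma}{p(1-\gamma)}\Big\rceil,\qquad\tau=c_1C_n,\qquad\lambda=c_2\sigma\rho^{\gamma-1},$$

*where $c_2$ is a large enough constant. Then, for $N\ge2H$,*

$$\mathrm{Risk}(\hat\theta^{\rm RTF})\lesssim\frac{\sigma^2}n+\sigma^2\rho^\gamma+\frac{\Psi_n(3\tau)}n.$$

**Remark 2.** The tuning uses only a lower bound $p$ on the tail exponent, while $\Psi_n$ is computed under the true law. For example, one estimator tuned with $p=1$ satisfies this bound for Cauchy, Laplace and Gaussian errors, provided each obeys (3) with the chosen $\sigma$.

## 4 Lower bounds on estimation error

**Regular densities.** A lower bound for a known noise law needs some regularity, since atoms or jumps in the law can permit faster rates. Call a density $f$ *$(\sigma,\kappa)$-regular* if:

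- it is absolutely continuous, with Fisher information $\int(f')^2/f\le\kappa/\sigma^2$;
- it is nondecreasing on $(-\infty,-\sigma]$ and nonincreasing on $[\sigma,\infty)$;
- it gives mass at least $1/2$ to $[-\sigma,\sigma]$.

Every unimodal density with finite Fisher information is regular for all large $\sigma$, with a suitable $\kappa$.

**Minimax rates for the GTF and KTF classes.** The lower bound needs no moment or symmetry assumption.

**Theorem 3.** *For all $k\ge0$, $d\ge1$ and every $(\sigma,\kappa)$-regular density $f$,*

$$R_f\gtrsim\frac{\sigma^2}n+\sigma^2\rho^{\min\{1,\,2/(2s+1)\}}+\frac{\Psi_n(C_n)}n.$$

Together with Theorem 2, this gives our main result.

**Theorem 4.** *Let $2(k+1)>d$. Let $f$ be $(\sigma,\kappa)$-regular and satisfy (S) or (V). Then, uniformly over $N\ge2H$ and $0<C_n\le n\sigma$,*

$$R_f\ \asymp\ \mathrm{Risk}(\hat\theta^{\rm RTF})\ \asymp\ \frac{\sigma^2}n+\sigma^2\Big(\frac{C_n}{n\sigma}\Big)^{\frac{2d}{2k+2+d}}+\frac{\Psi_n(C_n)}n,$$

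*where RTF is tuned as in Theorem 2. The constants depend only on $k,d,p,\kappa$.*

**Student noise and canonical scaling.** Let $f$ be the Student density with $p>0$ degrees of freedom. It is regular and satisfies (S), for constants $\sigma\ge1$ and $\kappa$. We show in Section A.8 that

$$\Psi_n(C)\asymp\begin{cases}C^2,&1\le C\le n^{1/p},\\[2pt] n\,(C/n)^{\frac{p-2}{p-1}},&n^{1/p}\le C\le n\text{ and }p>2.\end{cases}\tag{7}$$

At the canonical scaling of [14], this yields the following rates.

**Corollary 1.** *For Student noise with $p$ degrees of freedom and $C_n=n^{1-s}$, we have $R_f\asymp n^{-a}$, where*

$$a=\begin{cases}\min\Big\{\dfrac{2s}{2s+1},\ \max\Big\{2s-1,\ \dfrac{s(p-2)}{p-1}\Big\}\Big\},&p>2,\\[10pt]\min\Big\{\dfrac{2s}{2s+1},\ 2s-1\Big\},&p\le2\text{ and }s>1/2.\end{cases}$$

*If $p\le2$ and $s\le1/2$, then $R_f$ is bounded away from zero.*

**Remark 3.** For $s>1/2$, the Gaussian rate $n^{-2s/(2s+1)}$ is therefore attainable exactly when $p\ge p^*$ or $2s\ge(1+\sqrt5)/2$. For $d=3$ and $k=1$, all three regimes occur:

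| Degrees of freedom | $p\le3$ | $3\le p\le8$ | $p\ge8$ |
|---|---|---|---|
| Minimax rate | $n^{-1/3}$ | $n^{-\frac{2(p-2)}{3(p-1)}}$ | $n^{-4/7}$ |

**Remark 4.** For Student noise with $p>2$ and $n^{1/p}\le C_n\le n$, Theorems 1 and 3 and display (7) show that ordinary GTF and KTF are already minimax up to constants, for all $k,d$. In this range no robust method improves their rate.

For smaller radii, the original estimators can be polynomially suboptimal.

**Theorem 5.** *Let $s>1/2$ and $C_n=n^{1-s}$, and let the noise be Student with $p$ degrees of freedom. If $2<p<p^*$, then as $n\to\infty$,*

$$\inf_{\lambda\ge0}\mathrm{Risk}(\hat\theta_\lambda)\asymp n^{-s(p-2)/(p-1)}.$$

*If $p\le2$, the risk is infinite for every $\lambda$.*

**Remark 5.** Take $d=2$, $k\ge1$, Student noise and the canonical radius. The minimax rate is $n^{-(k+1)/(k+2)}$ for every $p>0$, and RTF attains it. With deterministic tuning, GTF and KTF attain it in expected error if and only if $p\ge2+2/k$.

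## 5 Discussion

When $2(k+1)>d$, the shape of a regular noise law affects the order of the minimax risk only through $\Psi_n$, which involves neither $k$ nor $d$. The reason is that a filter of constant width removes the heavy tails. Undoing its effect on the signal is an estimation problem over an $\ell_1$ ball, and the TV class already contains such a ball.

Two limitations remain. When $2(k+1)\le d$, our bounds are sharp for Student noise in the ranges above, but not for light tails. In particular, for Gaussian noise with $k=0$ and $d=2$, the bounds of [8, 14] are better than ours. Also, as in [14] for $k\ge1$, the tuning depends on $C_n$ and $\sigma$. We have not studied adaptation to these quantities.

## References

[1] R. Averkamp and C. Houdré. Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Annals of Statistics*, 2005.

[2] L. Brown, T. Cai and H. Zhou. Robust nonparametric estimation via wavelet median regression. *Annals of Statistics*, 2008.

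[3] L. Comminges, O. Collier, M. Ndaoud and A. Tsybakov. Adaptive robust estimation in sparse vector model. *Annals of Statistics*, 2021.

[4] B. Delyon and A. Juditsky. On minimax wavelet estimators. *Applied and Computational Harmonic Analysis*, 1996.

[5] D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.

[6] D. Donoho and T. Yu. Nonlinear pyramid transforms based on median-interpolation. *SIAM Journal on Mathematical Analysis*, 2000.

[7] Q. Han and J. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics*, 2019.

[8] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

[9] O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 2022.

[10] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 1997.

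[11] H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 1970.

[12] V. Sadhanala, R. Bassett, J. Sharpnack and D. McDonald. Exponential family trend filtering on lattices. arXiv:2209.09175.

[13] V. Sadhanala, Y.-X. Wang, A. Hu and R. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758.

[14] V. Sadhanala, Y.-X. Wang, J. Sharpnack and R. Tibshirani. Higher-order total variation classes on grids: minimax theory and trend filtering methods. *NIPS*, 2017.

[15] V. Sadhanala, Y.-X. Wang and R. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NIPS*, 2016.

[16] R. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. *Annals of Statistics*, 2014.

[17] J. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

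[18] Y.-X. Wang, J. Sharpnack, A. Smola and R. Tibshirani. Trend filtering on graphs. *Journal of Machine Learning Research*, 2016.

# Supplement: proofs

In Sections A.2–A.7 we rescale so that $\sigma=1$, and hence $C_n=n\rho$.

## A.1 Proof of Lemma 1

**KTF.** Let $\pi$ be orthogonal projection onto polynomials of degree at most $k$, on an interval of $\ell$ integers. If $\ell\le m$, then $\pi=I$. For $\ell\ge m$, the Gram matrices

$$\Big(\ell^{-1}\sum_{x=1}^\ell(x/\ell)^{a+b}\Big)_{0\le a,b\le k}$$

are positive definite and converge to a positive definite limit, so their inverses are uniformly bounded. Thus the entries of $\pi$ are at most $c/\ell$ in absolute value, and $\|\pi\|_{1\to1}\le c$.

If $\ell>m$, subtract from $v$ the polynomial interpolating its first $m$ values. The remainder is obtained from $\nabla^mv$ by $m$ partial summations, each of $\ell_1$ operator norm at most $\ell$. Hence, for every $\ell$,

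$$\|(I-\pi)v\|_1\le c\ell^m\|\nabla^mv\|_1.\tag{A.1}$$

Split $[N]$ into consecutive intervals of length $2^j$, with the last one absorbing the remainder. These partitions are nested, and their interval lengths lie in $[2^j,2^{j+1})$. On each product box, let $S_j$ act as $\pi_1\cdots\pi_d$, where $\pi_i$ is $\pi$ applied along axis $i$.

Put $A_j=S_j$ and $B_j=I-S_{j+1}$. Nestedness gives $A_jB_j=S_j-S_{j+1}$. Part (a) follows from the bound on the entries of $\pi$. Each $B_j$ is an orthogonal projection. Its $\ell_1$ bound follows by summing over boxes, using (A.1) and

$$I-\pi_1\cdots\pi_d=\sum_{i=1}^d\pi_1\cdots\pi_{i-1}(I-\pi_i).$$

Part (c) holds because $\|\nabla_1^{m+1}v\|_1\le2\|\nabla_1^mv\|_1$.

**GTF.** Let $T=e^{-tL}$, a symmetric stochastic matrix. We first record four estimates.

The path Laplacian has eigenvalues $4\sin^2(\pi i/(2N))\ge4i^2/N^2$, for $0\le i<N$. Its unit eigenvectors have entries bounded by $\sqrt{2/N}$. Since $T$ is a tensor product of path kernels,

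$$\max_{x,x'}T(x,x')\le\Big(\frac2N\sum_{i\ge0}e^{-4ti^2/N^2}\Big)^d\le ct^{-d/2}\qquad(0<t\le N^2).\tag{A.2}$$

Next, $I-T=\big(\int_0^te^{-uL}du\big)L$, so for integers $i\ge0$,

$$\|(I-T)^iv\|_1\le t^i\|L^iv\|_1.\tag{A.3}$$

Extend $v$ to $\mathbb Z^d$ so that it is even about $1/2$ and $2N$-periodic in each coordinate. The lattice Laplacian of this extension is the extension of $Lv$. Therefore $Tv(x)=\mathbb Ev(x+X)$, where the coordinates of $X$ are independent, each a difference of two independent Poisson$(t)$ variables.

With norms taken over one period, $\|v(\cdot+z)-v\|_1\le\sum_i|z_i|\,\|\nabla_iv\|_1$. Since $\mathbb E|X_i|\le\sqrt{2t}$, and a period consists of $2^d$ reflected copies of the grid,

$$\|(I-T)v\|_1\le\sqrt{2t}\,\|Dv\|_1.\tag{A.4}$$

The Poisson mass function satisfies $p_t(i)-p_t(i-1)=p_t(i)(1-i/t)$. Its first difference thus has $\ell_1$ norm at most $t^{-1/2}$. Splitting $t$ into $m+1$ equal parts, and applying one difference to each convolution factor, gives

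$$\|\nabla_1^{m+1}Tv\|_1\le ct^{-(m+1)/2}\|v\|_1.\tag{A.5}$$

Now let $T_j=e^{-4^jL}$. Set $S_0=A_0=I$ and $B_0=(I-T_1)^m$. For all $j\ge1$, set

$$S_j=I-(I-T_j)^m,\qquad A_j=(I+T_j+T_j^2+T_j^3)^m-I,\qquad B_j=(I-T_j)^m.$$

Since $T_{j+1}=T_j^4$, we have $S_j-S_{j+1}=A_jB_j$. For $j\ge1$, both $S_j$ and $A_j$ are fixed polynomials in $T_j$ with no constant term. So (A.2) gives part (a).

The spectrum of $B_j$ lies in $[0,1]$. For its $\ell_1$ bound, apply (A.3) with $i=\lfloor m/2\rfloor$. If $m$ is odd, also apply (A.4) to $L^iv$. Each remaining factor $I-T$ has $\ell_1$ operator norm at most 2. This proves (b), for every $j\ge0$.

Finally, $v=S_Jv+\sum_{j<J}A_jB_jv$, and $S_Jv$ tends to a constant vector as $J\to\infty$. By (A.5) and (b),

$$\|\nabla_1^{m+1}v\|_1\le c\sum_{j\ge0}2^{-j(m+1)}2^{jm}V(v)\le cV(v).\qquad\square$$

## A.2 Proof of Lemma 2

Up to sign, $(\theta_0-P_i\theta_0)(x)$ is a difference of order $q=m+1$ and step $h_i$. It is a sum of $h_i^q$ unit-step differences of order $q$, counted with multiplicity, all within the span of its stencil. Summing over $x$ in each half of the grid and using Lemma 1(c),

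$$\|\theta_0-P_i\theta_0\|_1\le2h_i^q\|\nabla_1^q\theta_0\|_1\le cV(\theta_0).$$

The median commutes with translations and is 1-Lipschitz in the maximum norm. So (a) holds with $\bar g=\max_i|\theta_0-P_i\theta_0|$.

The numbers $ah_i$, for $1\le a\le q$ and $1\le i\le2r-1$, are distinct. Indeed, the ratio of any two steps is less than $1+1/q$, whereas $a'/a>1+1/q$ for $a<a'\le q$. Hence the variables $(P_i\epsilon)(x)$, $1\le i\le2r-1$, are i.i.d., with a law that does not depend on $x$. This law is symmetric if the error law is, and

$$\mathbb P\big(|(P_i\epsilon)(x)|>t\big)\le q(2^q/t)^p.$$

If their median exceeds $t$ in absolute value, then at least $r$ of them do. A union bound over subsets of size $r$ gives (b).

Part (c) holds because $\tilde\epsilon(x)$ depends only on errors within distance $H$ of $x$, on the line through $x$ parallel to the first axis. $\square$

## A.3 Proof of Lemma 3

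Put $\beta=\gamma/(1-\gamma)$. The condition on $\gamma$ says that $p\ge2+\beta$ and $s\le1/2+1/\beta$. We may therefore assume $p=2+\beta$.

**One local average.** Let $w\ge1$ and $\zeta=\sum_xb_x\epsilon(x)$, where $\|b\|_1\le c$ and $\|b\|_\infty\le c/w$. We claim that for all $a>0$,

$$\mathbb E(|\zeta|-a)_+^2\le\frac cw\Big[(a\sqrt w)^{-2\beta}+(aw)^{-\beta}\Big].\tag{A.6}$$

Let $u=aw$. Integrating (3) gives $\mathbb E\epsilon(x)^2\le c$ and

$$\mathbb E\big[\epsilon(x)^21\{|\epsilon(x)|>u\}\big]\le cu^{-\beta},\qquad\mathbb E\big[|\epsilon(x)|^{2+2\beta}1\{|\epsilon(x)|\le u\}\big]\le cu^\beta.$$

Split each error according to whether $|\epsilon(x)|\le u$, and center both parts. Write $\zeta=\zeta'+\zeta''$ accordingly, with $\zeta''$ built from the large parts. Then $\mathbb E(\zeta'')^2\le cw^{-1}u^{-\beta}$.

Rosenthal's inequality [11] states that, for independent centered $X_i$ and $l\ge2$,

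$$\mathbb E\Big|\sum_iX_i\Big|^l\le c_l\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{l/2}+\sum_i\mathbb E|X_i|^l\Big].$$

With $l=2+2\beta$, it gives

$$\mathbb E|\zeta'|^{2+2\beta}\le c\big(w^{-1-\beta}+w^{-1-2\beta}u^\beta\big).$$

Since $(|\zeta|-a)_+^2\le2a^{-2\beta}|\zeta'|^{2+2\beta}+2(\zeta'')^2$, the claim (A.6) follows.

**Summing over scales.** Let $J\ge0$ be the largest integer with $W:=2^{Jd}\le\min\{n,\rho^{-\gamma}\}$. For $0\le j<J$, define

$$w_j=2^{jd},\qquad\omega_j=w_j^{-1/4}+(w_j/W)^{1/(4\beta)},\qquad a_j=w_j^{-1/2}(W/w_j)^{1/\beta}\omega_j.$$

Both parts of $\omega_j$ are geometric in $j$, so $\sum_{j<J}\omega_j\le c$. By Lemma 1,

$$\langle\epsilon,v\rangle=\langle S_J\epsilon,v\rangle+\sum_{j<J}\langle A_j\epsilon,B_jv\rangle.$$

Clipping the entries of $A_j\epsilon$ at $\pm a_j$ gives

$$\langle A_j\epsilon,B_jv\rangle\le a_j\|B_jv\|_1+\big\|(|A_j\epsilon|-a_j)_+\big\|_2\,\|v\|_2.$$

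Since $2^{jm}=w_j^s\le w_j^{1/2+1/\beta}$, Lemma 1(b) gives

$$\sum_{j<J}a_j\|B_jv\|_1\le cW^{1/\beta}V(v)\sum_{j<J}\omega_j\le c_0\rho^{\gamma-1}V(v).$$

So (5) holds with

$$\xi=\|S_J\epsilon\|_2+\sum_{j<J}\big\|(|A_j\epsilon|-a_j)_+\big\|_2.$$

By Lemma 1(a), $\mathbb E\|S_J\epsilon\|_2^2\le cn/W$. The two parts of $\omega_j$ ensure that

$$(a_j\sqrt{w_j})^{-2\beta}\le(w_j/W)^{3/2},\qquad(a_jw_j)^{-\beta}\le(w_j/W)\,w_j^{-\beta/4}.$$

Hence, by (A.6),

$$\mathbb E\big\|(|A_j\epsilon|-a_j)_+\big\|_2^2\le\frac{cn}W\Big[(w_j/W)^{1/2}+w_j^{-\beta/4}\Big].$$

The square roots of the bracketed terms have a bounded sum over $j<J$. Minkowski's inequality now gives $\mathbb E\xi^2\le cn/W\le c(1+n\rho^\gamma)$. $\square$

## A.4 Proof of Theorem 1

The optimality condition for (4) is

$$\langle y-\hat\theta_\lambda,v\rangle\le\lambda V(v)\ \text{ for all }v,\quad\text{with equality at }v=\hat\theta_\lambda.\tag{A.7}$$

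Suppose that $y=\theta+\epsilon$, that (5) holds, and that $\lambda\ge c_0\rho^{\gamma-1}$. For $v=\hat\theta_\lambda-\theta$,

$$\|v\|_2^2\le\langle\epsilon,v\rangle+\lambda V(\theta)-\lambda V(\hat\theta_\lambda)\le\xi\|v\|_2+2\lambda V(\theta).$$

Therefore

$$\|\hat\theta_\lambda-\theta\|_2^2\le\xi^2+4\lambda V(\theta).\tag{A.8}$$

This argument is deterministic, so it also applies when $\theta$ depends on the noise. The theorem follows by taking $\theta=\theta_0$ and noting that $\lambda C_n=c_0n\rho^\gamma$. $\square$

## A.5 Proof of Theorem 2

**The smoothing step.** The choice of $r$ gives $pr>2$ and $(pr-2)/(pr-1)\ge\gamma$. Let $\mu=\mathbb E\tilde\epsilon(x)$. By Lemma 2(b), $\mu$ does not depend on $x$ and $|\mu|\le c$. The variables $\tilde\epsilon(x)-\mu$ thus satisfy (3) with exponent $pr$ and a constant scale.

Restrict $\tilde\epsilon-\mu\mathbf 1$ to one residue class from Lemma 2(c), setting its other entries to zero, and apply Lemma 3. Summing over the $2H+1$ classes gives (5) for $\tilde\epsilon-\mu\mathbf 1$, with larger constants.

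Now $\tilde y-\mu\mathbf 1=(\theta_0-g)+(\tilde\epsilon-\mu\mathbf 1)$, and $V(\theta_0-g)\le C_n+c_\Delta\tau\le cC_n$. Adding a constant to the data in (4) adds the same constant to the solution. So for $v=\theta_0-g-\check\theta$, inequality (A.8) gives

$$\mathbb E\|v\|_2^2\le c(1+n\rho^\gamma)+2n\,\mathbb E(\hat\mu-\mu)^2.$$

Under (S), $\hat\mu=\mu=0$. Under (V),

$$\hat\mu-\mu=\frac1n\sum_x(\tilde\epsilon(x)-\mu)-\frac1n\sum_x\epsilon(x)-\frac1n\sum_xg(x).$$

The first two averages have second moments at most $c/n$, using Lemma 2(c) for the first. The third is at most $c_1\rho$ in absolute value. Since $\rho^2\le\rho^\gamma$, in both cases

$$\mathbb E\|v\|_2^2\le c(1+n\rho^\gamma).\tag{A.9}$$

**The restoration step.** We have $y-\check\theta=g+\epsilon+v$. Let $\hat g=\Pi_\tau\eta(g+\epsilon)$. Both $\Pi_\tau$ and $\eta$ are 1-Lipschitz, so

$$\|\hat\theta^{\rm RTF}-\theta_0\|_2\le2\|v\|_2+\|\hat g-g\|_2.\tag{A.10}$$

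Put $z=\eta(g+\epsilon)-g$. Since $\|g\|_1\le\tau$, we have $\eta(g)=g$, and hence $|z(x)|\le|\epsilon(x)|$. If $|\epsilon(x)|>3\tau$, then $z(x)=-g(x)$.

For $t\ge0$, let $z_t(x)=z(x)1\{|\epsilon(x)|>t\}$. The vector $\hat g$ is the projection of $g+z$ onto a convex set containing $g$, and $\|\hat g-g\|_1\le2\tau$. Thus

$$\|\hat g-g\|_2^2\le\langle z,\hat g-g\rangle\le2t\tau+\|z_t\|_2\|\hat g-g\|_2,$$

which gives $\|\hat g-g\|_2^2\le4t\tau+\|z_t\|_2^2$. Because $\bar g$ is nonrandom and $\|\bar g\|_2\le\tau$,

$$\mathbb E\|z_t\|_2^2\le n\,\mathbb E\big[\epsilon_1^21\{t<|\epsilon_1|\le3\tau\}\big]+\tau^2\,\mathbb P(|\epsilon_1|>3\tau).$$

Taking the infimum over $t$ yields $\mathbb E\|\hat g-g\|_2^2\le\frac43\Psi_n(3\tau)$. Combining this with (A.9) and (A.10) proves the theorem. $\square$

## A.6 Proof of Theorem 3

**Step 1: changing the radius in $\Psi_n$.** We show that for each fixed $b\ge1$,

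$$\Psi_n(bC)\le c_b\big(1+\Psi_n(C)\big)\quad\text{for all }C>0.\tag{A.11}$$

By iteration, it suffices to take $b\le2$. If $C<2$, then $\Psi_n(bC)\le32$, so assume $C\ge2$. The first term of (6) grows by a factor of at most 4. Since $f(2u)\le f(u)$ for $|u|\ge1$,

$$\mathbb E\big[\epsilon_1^21\{C<|\epsilon_1|\le2C\}\big]\le8\,\mathbb E\big[\epsilon_1^21\{C/2<|\epsilon_1|\le C\}\big].$$

So for $t\le C/2$, the expression inside the infimum in (6) grows by a factor of at most 9. For $t>C/2$, that expression is at least $C^2/2$, while the infimum at radius $bC$ is at most $4C^2$. This proves (A.11).

**Step 2: the first two terms.** We use Assouad's argument. Let $\phi_1,\dots,\phi_\nu$ be orthonormal and let $0<a\le\kappa^{-1/2}$. Suppose that $\mathcal T(C_n)$ contains $a\sum_i\omega_i\phi_i$ for every $\omega\in\{0,1\}^\nu$.

The Fisher information bound gives

$$\int\big(\sqrt{f(y-u)}-\sqrt{f(y)}\big)^2dy\le\kappa u^2/4.$$

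Squared Hellinger distance is subadditive over products. The laws at neighboring vertices of the hypercube are therefore within total variation distance $a\sqrt\kappa/2\le1/2$. Averaging over $\omega$, and using $b^2+(b-a)^2\ge a^2/2$ in each direction $\phi_i$, gives $nR_f\ge\nu a^2/8$.

Taking the constant unit vector, and then $\lfloor C_n\rfloor$ coordinate vectors with $a\le1/c_\Delta$, we obtain

$$nR_f\gtrsim1+C_n.\tag{A.12}$$

This proves the first two terms when $s\le1/2$.

Now let $s>1/2$, and put $\gamma=2/(2s+1)$ and $\alpha=m-d/2$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$. Let $\varphi_\ell(x)=\varphi(x/\ell)$, translated to a subcube of side $\ell$. For $\ell$ above a constant $\ell_0$, its support is farther than $3m$ from the boundary of that subcube. So $\Delta$ acts on it as a combination of lattice differences of order $m$, and

$$\|\varphi_\ell\|_2\asymp\ell^{d/2},\qquad V(\varphi_\ell)\le c\ell^{d-m}.$$

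Each subcube of side $\ell$ thus supports a unit vector $\phi$ with $V(\phi)\le c\ell^{-\alpha}$. For $\ell\le\ell_0$, a coordinate vector has the same property.

If $n\rho^\gamma\le1$, then (A.12) suffices. Otherwise take $\ell=\lceil\rho^{-\gamma/d}\rceil\le N$, and use $\nu=\lfloor N/\ell\rfloor^d\asymp n\rho^\gamma$ disjoint subcubes. Every vertex of the resulting hypercube has

$$V\le c\,a\,n\,\ell^{-m-d/2}\le c\,a\,C_n.$$

A small constant $a$ is therefore admissible, and $nR_f\gtrsim n\rho^\gamma$.

**Step 3: the spike term.** Put $M=C_n/(3c_\Delta)$, so that $\mathcal T(C_n)$ contains the $\ell_1$ ball of radius $3M$. By (A.11) and (A.12), it suffices to prove $\Psi_n(M)\lesssim nR_f$. We may assume $M>4$, since otherwise $\Psi_n(M)\le32$.

First compare the zero signal with a single spike of height $M/2$. For $y>M$, monotonicity gives $f(y-M/2)\ge f(y)$. Hence

$$nR_f\ge\frac{M^2}{16}\int\min\{f(y),f(y-M/2)\}\,dy\ge\frac{M^2}{16}\,\mathbb P(\epsilon_1>M).$$

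A negative spike treats the left tail. This bounds the first term of $\Psi_n(M)$.

For the infimum, let $t_+$ be the smallest $t\in[4,M]$ with $n\int_t^Muf(u)\,du\le M$, and put

$$Q_+=n\int_{t_+}^Mu^2f(u)\,du.$$

If $t_+>4$, the constraint is an equality, so $t_+M\le Q_+$. In all cases,

$$t_+M+Q_+\le4M+2Q_+.\tag{A.13}$$

Draw $U(x)$ independently from $f$, and use the prior

$$\theta(x)=(U(x)-1)\,1\{t_+\le U(x)\le M\}.$$

Each coordinate is zero with probability at least $1/2$.

We bound the Bayes risk of one coordinate. Let $\Gamma$ be the measure $f(u)f(z)\,du\,dz$ on $[t_+,M]\times[-1,1]$. Its image under $(u,z)\mapsto y=u-1+z$ is supported on $y\ge2$. There its density is at most

$$\int_{-1}^1f(y+1-z)f(z)\,dz\le f(y).$$

So the observations produced by these spikes are at least as likely to come from noise alone. For any scalar rule $\delta$, the Bayes risk is at least

$$\begin{aligned}\frac12\int\delta(y)^2f(y)\,dy+\int\big(\delta(y)-(u-1)\big)^2d\Gamma&\ge\frac12\int\Big[\delta(y)^2+\big(\delta(y)-(u-1)\big)^2\Big]d\Gamma\\&\ge\frac14\int(u-1)^2d\Gamma\ \ge\ \frac{Q_+}{16n}.\end{aligned}$$

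The last step uses $\int_{-1}^1f\ge1/2$, and $(u-1)^2\ge u^2/2$ for $u\ge4$.

Let $E_x$ be the event $\sum_{x'\ne x}|\theta(x')|\le2M$. Since $\mathbb E\|\theta\|_1\le M$, it has probability at least $1/2$. On $E_x$ we have $\|\theta\|_1\le3M$, so $\theta\in\mathcal T(C_n)$. Condition on all signals and errors away from $x$, and apply the scalar bound. For any estimator,

$$n\,\mathrm{Risk}(\hat\theta)\ge\mathbb E\big[\|\hat\theta-\theta\|_2^2\,1\{\theta\in\mathcal T(C_n)\}\big]\ge\sum_x\mathbb E\big[(\hat\theta(x)-\theta(x))^21_{E_x}\big]\ge\frac{Q_+}{32}.$$

Define $t_-$ and $Q_-$ in the same way from the left tail. Taking $t=\max\{t_+,t_-\}$ and using (A.13), the infimum in $\Psi_n(M)$ is at most $8M+2Q_++2Q_-$. By the last display and (A.12), this is at most $c\,nR_f$. $\square$

## A.7 Proof of Theorem 4

We may take $c_1\ge1$ in Lemma 2. By (A.11), $\Psi_n(3c_1C_n)\lesssim1+\Psi_n(C_n)$. The upper bound of Theorem 2 therefore matches the lower bound of Theorem 3, and $2/(2s+1)=2d/(2k+2+d)$. $\square$

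## A.8 Proof of (7) and Corollary 1

The Student density satisfies $f(u)\asymp(1+|u|)^{-p-1}$. Hence

$$\mathbb E\big[\epsilon_1^21\{b/2<|\epsilon_1|\le b\}\big]\asymp b^{2-p}\qquad(b\ge1).$$

Fix $b\in[1,C]$. Considering $t\ge b/2$ and $t<b/2$ separately in (6) gives

$$\Psi_n(C)\gtrsim\min\{bC,\ nb^{2-p}\}.$$

If $1\le C\le n^{1/p}$, take $b=C$ and recall that $\Psi_n(C)\le2C^2$. This gives the first case of (7).

In the second case, take $b=(n/C)^{1/(p-1)}\in[1,C]$, for which

$$bC=nb^{2-p}=n(C/n)^{(p-2)/(p-1)}.$$

Choosing $t=b$ in (6) gives the matching upper bound, since $C^2\mathbb P(|\epsilon_1|>C)\le c$.

Now let $C_n=n^{1-s}$. For $s>1/2$, insert (7) into Theorem 4, using $\Psi_n(C_n)\le2$ when $s\ge1$. For $s\le1/2$ and $p>2$, we have $C_n\ge n^{1/p}$, and Theorems 1 and 3 both give $n^{-s(p-2)/(p-1)}$. For $s\le1/2$ and $p\le2$, the class contains $\mathcal T(\sqrt n)$. Since $\Psi_n(\sqrt n)\asymp n$, Theorem 3 gives $R_f\gtrsim1$. $\square$

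## A.9 Proof of Theorem 5

Applying (A.7) to signed coordinate vectors gives $\|y-\hat\theta_\lambda\|_\infty\le c_\Delta\lambda$. Hence

$$\mathrm{Risk}(\hat\theta_\lambda)\ge\mathbb E(|\epsilon_1|-c_\Delta\lambda)_+^2.\tag{A.14}$$

This is infinite if $p\le2$.

Let $2<p<p^*$. The upper bound is Theorem 1. For the lower bound, put

$$\gamma=\frac{p-2}{p-1},\qquad\Lambda=n^{s/(p-1)},\qquad\alpha=m-\frac d2.$$

Since $\gamma<2/(2s+1)$, we have $\Lambda C_n=n^{1-s\gamma}\to\infty$. Let $K$ be a large constant, chosen below. If $\lambda\le K\Lambda$, then (A.14) is at least $c_K\Lambda^{2-p}=c_Kn^{-s\gamma}$, as required.

For $\lambda>K\Lambda$, we construct a signal that the penalty erases. Take $\varphi_\ell$ from Section A.6. Taylor expansion gives

$$\ell^{2m}(\Delta^T\Delta\varphi_\ell)(x)=(\mathcal A\varphi)(x/\ell)+O(1/\ell),$$

where $\mathcal A=(-\sum_j\partial_j^2)^m$ for GTF and $\mathcal A=(-1)^m\sum_j\partial_j^{2m}$ for KTF. The Fourier transform shows that $\mathcal A\varphi\ne0$. After enlarging $\ell_0$, we have for $\ell\ge\ell_0$

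$$\|\Delta^T\Delta\varphi_\ell\|_2\asymp\ell^{d/2-2m},\qquad\|\Delta\varphi_\ell\|_\infty\le c\ell^{-m},\qquad V(\Delta^T\Delta\varphi_\ell)\le c\ell^{d-3m}.$$

Normalizing, each subcube of side $\ell$ supports a unit vector $\phi=\Delta^Tz$ with $\|z\|_\infty\le c_3\ell^\alpha$ and $V(\phi)\le c_3\ell^{-\alpha}$. The vectors $z$ from disjoint subcubes have disjoint supports.

Let $\ell\ge\ell_0$ be the smallest integer for which

$$\nu:=\big\lfloor2C_n\ell^{2\alpha}/(K\Lambda)\big\rfloor\ge1.$$

If $\ell=\ell_0$, then $\nu=o(n)$. Otherwise $\nu\le2^{2\alpha}$, and $\ell^{2\alpha}\lesssim K\Lambda/C_n=Kn^{-s\gamma}N^{2\alpha}$, so $\ell=o(N)$. In both cases the grid contains $\nu$ disjoint subcubes of side $\ell$ for large $n$. Set

$$\theta_0=\frac{K\Lambda}{2c_3\ell^\alpha}\sum_{i=1}^\nu\phi_i.$$

Then

$$V(\theta_0)\le C_n,\qquad\|\theta_0\|_2^2\ge\frac{K\Lambda C_n}{4c_3^2},\qquad\langle\theta_0,v\rangle\le\frac{K\Lambda}2V(v)\ \text{ for all }v.$$

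The coefficient of $V(v)$ in (5) is at most $c\Lambda$. So for large $K$, (A.7) and Lemma 3 give

$$\|\hat\theta_\lambda\|_2^2+\lambda V(\hat\theta_\lambda)=\langle\theta_0+\epsilon,\hat\theta_\lambda\rangle\le\xi\|\hat\theta_\lambda\|_2+\lambda V(\hat\theta_\lambda).$$

Thus $\mathbb E\|\hat\theta_\lambda\|_2^2\le\mathbb E\xi^2\le c\Lambda C_n$, with $c$ independent of $K$. Taking $K$ large enough,

$$\mathbb E\|\hat\theta_\lambda-\theta_0\|_2^2\ge\tfrac12\|\theta_0\|_2^2-\mathbb E\|\hat\theta_\lambda\|_2^2\ge\Lambda C_n=n^{1-s\gamma}.\qquad\square$$
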